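# LONGER HORIZONS, FASTER SERVICE: CONNECTED OPTIMAL POLICIES IN NETWORKS WITHOUT CONFLICT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the finite horizon control of service rates in a network of exponential stations and buffers. Holding costs are convex, service costs are nonnegative, idling is free, exogenous streams are never blocked, and there is no terminal reward. If no two stations fill the same buffer and no two drain the same buffer, we show that the slowest optimal rate of every station, in every state, is nondecreasing in the time remaining. The marginal values themselves need not be monotone.

The condition on the network is exact. Every other network admits job dependent data for which no optimal policy is piecewise constant. If the conflicting stations have different effects on the buffers, the number of switches is unbounded even with identical jobs, on-off stations and quadratic costs. For networks satisfying the condition we also obtain exact planning horizons and, over the infinite horizon, monotonicity in the discount rate.

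## I. INTRODUCTION

Lippman [7] studied a countable state, continuous time decision problem $\mathcal P$ through a sequence $\langle\mathcal P_N\rangle$ of problems with ever more frequent exponential decision epochs. His main finite horizon theorem assumes that this sequence is *connected*: in each state, the horizons for which a given action is optimal form an interval. It concludes that some optimal policy switches only a few times in each state. Connectedness was obtained for three single queues, by showing that the marginal value of a customer is monotone in the number of periods remaining [7, 8].

That monotonicity already fails for two queues in series. Take one customer, free service, no discounting, holding cost rates $0<h_1<h_2$, and rate $\mu$ at the second station. With $t$ time units left, the advantage of being in the second queue is
$$h_1t-h_2(1-e^{-\mu t})/\mu,$$
up to the first positive zero of this expression. It falls before it rises. The same difficulty can arise whenever work increases holding costs, as it does in most production systems.

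In this paper we determine, for service rate control with convex holding costs and free idling, exactly which networks always have connected optimal policies. Say that two stations *conflict* if both fill, or both drain, some buffer. Series, cyclic, assembly and fork-join systems have no conflict.

- Without conflict, the slowest optimal rates are nondecreasing in the time remaining (Theorem 4). In particular, an on-off station switches at most once in each state.
- A single conflict permits infinitely many switches in one state when the data may vary from job to job. It permits arbitrarily many when jobs are identical, provided the two stations have different effects on the buffers (Theorem 6).

Thus Miller's finite state theorem [9], that some optimal policy is piecewise constant, holds for all data on a network precisely when the network has no conflict.

The positive result rests on a comparison of consecutive return functions along only those moves that are currently worth making. Supermodularity implies that these comparisons form a closed system, so the induction never needs the marginal values that move the wrong way. The argument is given for a general class of dynamic programs on lattices (Theorem 2).

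Earlier work on such networks concerns chiefly monotonicity in the state. See Rosberg, Varaiya and Walrand [12], Weber and Stidham [16], Veatch and Wein [14], and the survey of Koole [5]. The supermodularity of our return functions belongs to that theory. We obtain it by Topkis's argument [13], in the event count coordinates used by Glasserman and Yao [4]. Vercraene, Gayon and Karaesmen [15] study the effect of parameters, including the discount rate, by giving sufficient conditions for monotonicity and supermodularity properties of the return function to propagate.

Two lines of work in economics are also close. The pairs of states that we call ascents are those used by Quah and Strulovici [10] to define interval dominance; their paper [11] treats the effect of patience on stopping and control. Dekel, Quah and Sinander [2] use monotone adjustment costs, as we do, and compare a myopic with a long-lived agent in a deterministic lattice model. We know of no earlier theorem giving horizon monotonicity for this class of stochastic networks, or its converse.

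Section II describes the model. Sections III and IV treat finite and infinite horizons, and Section V gives applications.

## II. NOTATION AND PROBLEM DEFINITION

A *network* is an integer matrix $D=(d_{\ell k})$ with a row for each of finitely many buffers and a column for each of $K$ stations. A completion at station $k$ changes the content of buffer $\ell$ by $d_{\ell k}$. Stations $k\ne k'$ *conflict* if $d_{\ell k}d_{\ell k'}>0$ for some $\ell$. Everything introduced below, other than $D$, is called the *data*.

The state is the vector $n\in\mathbb Z_+^K$ of completion counts. We write $|n|=\sum n_k$, and $e_k$ is the $k$th unit vector. The buffer contents are $x(n)=x^0+Dn$. Buffer $\ell$ is confined to an integer interval $I_\ell\ni x^0_\ell$, which may be unbounded; negative contents are backorders. The state space is
$$S=\{n: x_\ell(n)\in I_\ell\text{ for all }\ell\}.$$
Station $k$ is *blocked* at $n$ if $n+e_k\notin S$. Before service costs, reward accrues at rate
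$$r(n)=\sum_k\psi_k(n_k)-\sum_\ell h_\ell(x_\ell(n)),\tag{1}$$
where the $\psi_k$ are arbitrary. The discount rate is $\alpha\ge0$, the horizon is $T$, and the terminal reward is zero.

**Assumption 1:** Each station is either controlled or exogenous. A controlled station $k$ that has completed $j$ jobs selects, at each instant, a service rate and a cost rate $(\mu,c)\geq(0,0)$ from a finite menu $A_k(j)$. The rates in a menu are distinct. Each menu contains $(0,0)$, which is compulsory when the station is blocked. An exogenous station runs at a given rate $\lambda_k(j)$, costs nothing, and is never blocked.

**Assumption 2:** Each $h_\ell$ is convex on $I_\ell$.

**Assumption 3:** There are constants $\bar\mu,C,m$ such that all transition rates are at most $\bar\mu$, all service cost rates are at most $C$, and $|r(n)|\le C(1+|n|)^m$.

We say that *jobs are identical* if all $\psi_k=0$ and neither $A_k(j)$ nor $\lambda_k(j)$ depends on $j$. The problem then depends on $n$ only through $x(n)$. A station is *on-off* if its menus have at most one positive rate.

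Throughout, $t$ denotes the time *remaining*. As in [7], a policy is *piecewise constant* if it changes its action finitely often in each state. It is *optimal* if it is optimal from every state and time.

Put $\Delta_kF(n)=F(n+e_k)-F(n)$, or $0$ if $k$ is blocked. Define
$$H_{k,j}(u)=\max_{(\mu,c)\in A_k(j)}(\mu u-c)\tag{2}$$
for a controlled station and $H_{k,j}(u)=\lambda_k(j)u$ for an exogenous one. The map
$$\Phi F(n)=r(n)+\sum_kH_{k,n_k}(\Delta_kF(n))-\alpha F(n)$$
is globally Lipschitz on the Banach space with norm $\sup_n|F(n)|/(1+|n|)^m$. Hence
$$\dot V_t=\Phi V_t,\qquad V_0=0,\tag{3}$$
has a unique solution.

We recall the standard verification argument (compare [7, Corollary 6]). Under any policy, even a randomized or history dependent one, completions are dominated by a Poisson process of rate $K\bar\mu$. Dynkin's formula therefore applies. It shows that $V_t(n)$ exceeds the return of the policy by the expected discounted integral of its shortfall from the maxima (2), taken at $u=\Delta_kV$. Thus $V_t$ is the optimal return, and a policy attaining these maxima is optimal. Conversely, an optimal policy must attain them in each state for almost every $t$, since the initial state persists throughout the horizon with positive probability.

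Let $\rho_{k,j}(u)$ be the least rate attaining (2). It is the left derivative of $H_{k,j}$. It is therefore a nondecreasing, left-continuous step function that vanishes for $u\le0$. The *slowest optimal policy* is
$$\pi_k^*(n,t)=\rho_{k,n_k}\big([\Delta_kV_t(n)]^+\big).\tag{4}$$

Finally, let $K\bar\mu\le\Lambda_N\nearrow\infty$. The $i$-period returns of Lippman's problem $\mathcal P_N$ satisfy
$$V_{i+1,N}=V_{i,N}+\frac{\Phi V_{i,N}}{\alpha+\Lambda_N},\qquad V_{0,N}=0.\tag{5}$$
This is Euler's method for (3), so $V_{i_N,N}\to V_t$ whenever $i_N/\Lambda_N\to t$.

## III. FINITE HORIZON RESULTS

We first prove a comparison theorem for discrete time programs on a lattice. We then apply it to $\langle\mathcal P_N\rangle$ and pass to the limit. The converse comes last.

Until the end of the proof of Theorem 2, $S$ may be any sublattice of $\mathbb Z_+^K$ whose coordinates are labelled controlled or exogenous. A function $F$ is *supermodular* if $F(n\wedge y)+F(n\vee y)\ge F(n)+F(y)$. Write $n\sqsubseteq y$ if $n\le y$ and the exogenous coordinates of $n$ and $y$ agree. For such a pair, put $[n,y]=\{z\in S:n\le z\le y\}$ and
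$$\Gamma_F(n,y)=\max_{z\in[n,y]}F(z)-F(n).$$
Define
$$F\preceq G\quad\text{if}\quad\Gamma_F(n,y)\le\Gamma_G(n,y)\ \text{ for all }n\sqsubseteq y.$$
This relation is transitive and is preserved under pointwise limits. Also, $0\preceq F$ for every $F$, and $F\preceq\theta F$ for $\theta\ge1$. Taking $y=n+e_k$ shows that
$$F\preceq G\ \Longrightarrow\ [\Delta_kF]^+\le[\Delta_kG]^+\quad\text{for each controlled }k.\tag{6}$$
A pair $n\sqsubseteq y$ is an *ascent* of $G$ if $y$ maximizes $G$ on $[n,y]$.

A *move cost* is a function $\gamma:S\times S\to[0,\infty]$ with the following properties.

- (M1) $\gamma(n,n)=0$. For each $n$, $\gamma(n,y)$ is finite for only finitely many $y$, all of which satisfy $n\sqsubseteq y$.
- (M2) $\gamma(n,z)\le\gamma(n,y)$ whenever $n\sqsubseteq z\sqsubseteq y$.
- (M3) $\gamma(n\wedge n',y\wedge y')+\gamma(n\vee n',y\vee y')\le\gamma(n,y)+\gamma(n',y')$.

Given $\gamma$, let $MF(n)=\max_y\{F(y)-\gamma(n,y)\}$.

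**LEMMA 1.** Let $G$ be supermodular and $F\preceq G$.

(a) If $(n,y)$ is an ascent of $G$, then $MG(y)-MG(n)\ge MF(y)-MF(n)$.

(b) If $a$ attains $MG(n)$ and $b$ attains $MF(n)$, then $a\wedge b$ attains $MF(n)$.

**Proof:** Let $(n,y)$ be an ascent of $G$. Let $a$ attain $MG(n)$, let $b$ attain $MF(y)$, and put $p=a\wedge b$. All these points have the same exogenous coordinates, and $p\geq n$.

Let $z_0$ maximize $G$ on $[p,b]$, and put $z=z_0\vee y$. Since $y\le b$, we have $z\in[p,b]$. Since $z_0\wedge y\in[n,y]$,
$$G(z)-G(z_0)\ge G(y)-G(z_0\wedge y)\ge0.$$
So $z$ also maximizes $G$ on $[p,b]$. Now $a\wedge z=p$, and hence
$$G(a\vee z)-G(a)\ge G(z)-G(p)=\Gamma_G(p,b)\ge\Gamma_F(p,b)\ge F(b)-F(p).$$
Moreover, $y\sqsubseteq z\sqsubseteq b$, so (M3) and (M2) give
$$\gamma(n,p)+\gamma(y,a\vee z)\le\gamma(n,a)+\gamma(y,z)\le\gamma(n,a)+\gamma(y,b).$$
Combining the last two displays,
$$[G(a\vee z)-\gamma(y,a\vee z)]+[F(p)-\gamma(n,p)]\ge MG(n)+MF(y).$$
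The two brackets are at most $MG(y)$ and $MF(n)$, respectively, which proves (a). When $y=n$, both bounds must be attained, which proves (b). Q.E.D.

A *shift* is a map $\sigma:S\to S$ that fixes the controlled coordinates and replaces each exogenous coordinate $n_k$ by $\varphi_k(n_k)$, where $\varphi_k$ is nondecreasing and $\varphi_k(j)\ge j$. Let $(\sigma,\gamma)$ be a random shift and move cost whose law does not depend on the state. For a supermodular function $\hat r$ and a constant $\beta>0$, set
$$UF(n)=\hat r(n)+\beta\,E[(MF)(\sigma n)].\tag{7}$$

**THEOREM 2.** Let $F_0$ be supermodular and $F_{i+1}=UF_i$, all expectations being finite. Suppose $F_0\preceq F_1$, as is automatic when $F_0=0$. Then every $F_i$ is supermodular and
$$F_0\preceq F_1\preceq F_2\preceq\cdots.$$
For each $n$ and $\gamma$, the least maximizer of $F_i(y)-\gamma(n,y)$ is nondecreasing in $i$.

**Proof:** Suppose $F$ is supermodular, and let $a,b$ attain $MF(n),MF(n')$. Using $a\wedge b$ from $n\wedge n'$ and $a\vee b$ from $n\vee n'$, we see from (M3) that $MF$ is supermodular. Shifts commute with $\wedge$ and $\vee$, so $UF$ is supermodular too.

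Now suppose $F_{i-1}\preceq F_i$, and let $(n,y)$ be an ascent of $F_i$. We claim that $(\sigma n,\sigma y)$ is also an ascent of $F_i$. Certainly $\sigma n\sqsubseteq\sigma y$. If $z\in[\sigma n,\sigma y]$, then $z\vee y=\sigma y$ and $z\wedge y\in[n,y]$. Hence
$$F_i(\sigma y)-F_i(z)\ge F_i(y)-F_i(z\wedge y)\ge0,$$
as claimed.

Apply Lemma 1(a) to $(\sigma n,\sigma y)$, take expectations, multiply by $\beta$, and add $\hat r(y)-\hat r(n)$ to both sides. We obtain
$$F_{i+1}(y)-F_{i+1}(n)\ge F_i(y)-F_i(n)\quad\text{for every ascent }(n,y)\text{ of }F_i.\tag{8}$$
Given any $n\sqsubseteq w$, let $y$ maximize $F_i$ on $[n,w]$. Then $(n,y)$ is an ascent, and (8) yields
$$\Gamma_{F_{i+1}}(n,w)\ge F_{i+1}(y)-F_{i+1}(n)\ge\Gamma_{F_i}(n,w).$$
This completes the induction.

The maximizers of $F_i-\gamma(n,\cdot)$ form a finite sublattice, so there is a least one, $y_i$. By Lemma 1(b), $y_i\wedge y_{i+1}$ is a maximizer for $F_i$. Therefore $y_i\le y_{i+1}$. Q.E.D.

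We now return to the network.

**LEMMA 3.** If $D$ has no conflict, then $S$ is a sublattice, $r$ is supermodular, and the recursion (5) has the form (7).

**Proof:** Each row of $D$ has at most one positive and at most one negative entry. It follows that $x_\ell(n\wedge y)$ and $x_\ell(n\vee y)$ lie between $x_\ell(n)$ and $x_\ell(y)$. The two pairs also have the same sum. As $I_\ell$ is an interval and $h_\ell$ is convex, the first two assertions follow.

For a controlled station, $H_{k,j}$ is convex, vanishes on $(-\infty,0]$, and has slopes in $[0,\bar\mu]$. Consequently
$$H_{k,j}(u)=\int_0^{\bar\mu}[u-\kappa_{k,j}(\theta)]^+\,d\theta,\qquad \kappa_{k,j}(\theta)=\inf\{u:\rho_{k,j}(u)>\theta\}\in[0,\infty].$$
Select each station with probability $\bar\mu/\Lambda_N$, and no station with the remaining probability. Draw $\theta$ uniformly from $[0,\bar\mu]$. Let $\sigma$ be the identity, and let $\gamma$ be zero on the diagonal and infinite off it, except as follows.

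- If a controlled station $k$ is selected, put $\gamma(n,n+e_k)=\kappa_{k,n_k}(\theta)$ wherever $k$ is not blocked.
- If an exogenous station $k$ is selected, put $\varphi_k(j)=j+1\{\theta<\lambda_k(j)\}$.

Then $\sigma$ is a shift, because $\varphi_k(j)\le j+1\le\varphi_k(j+1)$ and exogenous stations are never blocked. Properties (M1) and (M2) are clear.

For (M3), suppose $\gamma(n,y)$ and $\gamma(n',y')$ are finite. In each coordinate $k$, the pairs $(n_k,y_k)$ and $(n'_k,y'_k)$ are comparable, since moves have length at most one. Taking meets and joins only redistributes these pairs, so (M3) holds with equality.

Finally,
$$E[(MF)(\sigma n)]=F(n)+\Lambda_N^{-1}\sum_kH_{k,n_k}(\Delta_kF(n)).$$
Thus (5) is (7) with $\hat r=r/(\alpha+\Lambda_N)$ and $\beta=\Lambda_N/(\alpha+\Lambda_N)$. Q.E.D.

**THEOREM 4.** Let $D$ have no conflict, and let the data satisfy Assumptions 1–3. For every state $n$ and controlled station $k$, both $[\Delta_kV_t(n)]^+$ and $\pi_k^*(n,t)$ are nondecreasing in $t$. In particular, $\pi^*$ is piecewise constant and has at most
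$$\sum_{k\text{ controlled}}\big(\operatorname{card}A_k(n_k)-1\big)$$
switches in state $n$. The sequence $\langle\mathcal P_N\rangle$ is connected when ties are resolved in favor of the slowest rates.

**Proof:** By Lemma 3 and Theorem 2, $V_{i,N}\preceq V_{i+1,N}$. By (6), the vector of slowest optimal rates in $\mathcal P_N$ is nondecreasing in $i$. An action used at two horizons is therefore used at all horizons between them. Letting $N\to\infty$ gives $V_s\preceq V_t$ for $s\le t$. Now apply (6) and (4). Q.E.D.

The converse requires the fact that distant states matter little.

**LEMMA 5.** Fix $\bar\mu,C,m$ and $\alpha=0$. There are numbers $\varepsilon_J\to0$ with the following property. If two sets of data with these constants have the same states, rewards, menus and rates on $\{|n|\le J\}$, then their optimal returns differ by at most $\varepsilon_J$ for $|n|\le1$ and $t\le1$.

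**Proof:** A policy for either problem can be followed in the other until $|n|$ reaches $J$. The number of completions in both can be bounded by one Poisson variable $Z$ of mean $K\bar\mu$. We may therefore take
$$\varepsilon_J=2E[\,C(2+Z)^m+KC;\ Z\ge J-1\,].$$
Q.E.D.

**THEOREM 6.** Suppose two stations of $D$ conflict, and let $\alpha=0$ and $T=1$.

(a) Suppose their columns differ. For every integer $L$ there are data with identical jobs, on-off stations, finite buffers with nonnegative contents, and convex quadratic holding costs, for which every optimal policy switches at least $L$ times in state $0$.

(b) Whether or not their columns differ, there are job dependent data, with all $I_\ell=\mathbb Z$, for which every optimal policy switches infinitely often in state $0$.

In both cases the data satisfy Assumptions 1–3.

**Proof:** Call the two stations 1 and 2. Give every other station the menu $\{(0,0)\}$ and omit its coordinate. Begin with $x^0=0$ and all $I_\ell=\mathbb Z$. Write $u(t)=\Delta_1V_t(0,0)$, a continuous function of $t$.

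*(a)* Choose a row in which the two columns differ, and label the stations so that $|d_{\ell1}|\le|d_{\ell2}|$ in that row. The ratio $d_{\ell1}/d_{\ell2}$ is then less than 1 in this row, and it is positive in a row where the stations conflict. Some average of these two ratios lies in $(0,1)$. Hence there are weights $p_\ell\ge0$ with
$$\sum p_\ell d_{\ell2}^2=1,\qquad \theta:=\sum p_\ell d_{\ell1}d_{\ell2}\in(0,1).$$
For some $\eta\geq0$ we have
$$\sum p_\ell x_\ell^2=(n_2+\theta n_1)^2+\eta n_1^2,\qquad \sum p_\ell d_{\ell2}x_\ell=n_2+\theta n_1.$$
If $\eta>0$, the two columns are linearly independent, so $n_1$ is also a linear function of $x$. Fix an integer $B\geq3$. By adding affine terms to $h_\ell(x)=p_\ell x^2/2$, we can arrange that
$$r(n_1,n_2)=-\tfrac12(n_2+\theta n_1-B)^2-\tfrac12\eta\, n_1(n_1-1).$$

Besides $(0,0)$, give station 1 the pair $(\mu_1,\theta\mu_1)$ and station 2 the pair $(\mu_2,\mu_2)$. In state $0$, station 1 must run when $u(t)>\theta$ and idle when $u(t)<\theta$, apart from a null set of times.

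First take $\mu_1=0$. The expected service cost equals the expected number of completions at station 2. That number is at least the time average of $n_2$, so
$$V_t(n_1,0)\le t\max_{j\ge0}\{r(n_1,j)-j/t\}.$$
Serving until a maximizing $j$ is reached attains this bound in the limit $\mu_2\to\infty$.

Put $s=1/t$, and let $\|\cdot\|$ denote distance to the nearest integer. For $n_1\in\{0,1\}$ and $1\le s\le B-1$, completing the square gives
$$\max_{j\ge0}\{r(n_1,j)-sj\}=s\theta n_1+\tfrac12s^2-sB-\tfrac12\|s+\theta n_1\|^2.$$
By Gronwall's inequality applied to (3), $V_t$ is continuous in $\mu_1$. Therefore
$$\lim_{\mu_2\to\infty}\ \lim_{\mu_1\to0}\ [u(t)-\theta]=\frac t2\big(\|s\|^2-\|s+\theta\|^2\big).$$
For $i=2,\dots,B-1$, the right side is positive at $s=i-\theta$ and negative at $s=i$. These finitely many signs persist for suitable positive $\mu_1$ and $\mu_2$. By Lemma 5, they also persist when each $I_\ell$ is replaced by a sufficiently long finite interval centered at 0. A translation then makes the contents nonnegative. Every optimal policy has at least $2B-5$ switches in state $0$, and $B$ is arbitrary.

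*(b)* In one row where the stations conflict, put $h_\ell(x)=x^2/(2d_{\ell1}d_{\ell2})$. Let the other holding costs vanish. Choose $\psi_1,\psi_2$ so that
$$r(n_1,n_2)=(n_1-1)^++n_2-n_1n_2.$$
Every menu of stations 1 and 2 contains $(0,0)$ and $(1,0)$. For certain counts $j\ge2$ it will also contain an *express* pair $(2,\kappa)$ with $0<\kappa\le1$. In state $0$, station 1 must run when $u(t)>0$ and idle when $u(t)<0$, again apart from a null set.

We have $r(n_1,n_2)\le r(n_1,0)$ for $n_1\ge1$, and $r(n_1,n_2)\le r(0,n_2)$ for $n_2\ge1$. So once either station has made the first completion, nothing is gained by using the other. Let $X_j(t)$ be the optimal return from $(j+1,0)$ using only station 1, and $Y_j(t)$ that from $(0,j)$ using only station 2. Then
$$V_t(1,0)=X_0(t),\qquad V_t(0,1)=Y_1(t),\qquad V_t(0,0)\ge Y_0(t).$$

In either one-station problem, running always at rate 1 earns $Z_j(t)=jt+t^2/2$. Fix $\tau\in(0,1]$.

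- If all express costs at the station are at least $\tau$, then $Z$ solves its optimality equation on $[0,\tau]$, because $Z_{j+1}(t)-Z_j(t)=t$.
- If some express cost $\kappa$ is less than $\tau$, the optimal return from $j=0$ strictly exceeds $Z_0(\tau)$. To see this, use that express pair when $t>\kappa$ and rate 1 otherwise. By Dynkin's formula applied to $Z$, the gain is the expected integral of $t-\kappa$ over the time the pair is in use, which is positive.

If only station 2 has an express cost below $\tau$, it follows that $u(\tau)\le Z_0(\tau)-Y_0(\tau)<0$.

If only station 1 has one, then $u(t)>0$ for some $t\in(0,\tau]$. For otherwise (3) would give $\dot V_t(0,0)=[Z_1(t)-V_t(0,0)]^+$ on $[0,\tau]$. Then $V_t(0,0)=Z_0(t)$ and $u(\tau)=X_0(\tau)-Z_0(\tau)>0$, a contradiction.

We now add express pairs one at a time. Suppose $i-1$ have been added, and $u$ has alternating strict signs at $t_1>\dots>t_{i-1}$, beginning with a positive sign. Put $t_0=1$. By Lemma 5 there is a count $J_i\geq2$, larger than all those used so far, such that no addition of express pairs at counts $j\geq J_i$ can alter these signs.

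Choose $\tau>0$ smaller than $t_{i-1}$ and than all existing express costs. Add the pair $(2,\tau/2)$ at count $J_i$, at station 1 if $i$ is odd and at station 2 if $i$ is even. By the preceding paragraphs, $u$ now has the next required sign at some $t_i\in(0,\tau]$.

With all the pairs added, the choice of $J_{i+1}$ ensures that the sign at each $t_i$ is retained. Thus $u$ changes sign infinitely often. Q.E.D.

Theorems 4 and 6 together give the characterization.

**COROLLARY 7.** For a network $D$, with data ranging over Assumptions 1–3 and finite $T$, the following are equivalent.

(i) $D$ has no conflict.

(ii) For all data, some optimal policy has rates nondecreasing in the time remaining.

(iii) For all data, some optimal policy is piecewise constant.

If the columns of $D$ are distinct, these are also equivalent to:

(iv) There is a constant $L$ such that, for all data with identical jobs and on-off stations, some optimal policy has at most $L$ switches in each state.

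We do not know whether every conflict between distinct columns permits infinitely many switches when jobs are identical.

## IV. INFINITE HORIZON RESULTS

In general, optimal actions need not settle down as the horizon grows, even with finitely many states [6]. Without conflict they must do so in each state, by Theorem 4. We now identify the limit.

Fix $\Lambda\ge K\bar\mu$, and write $U_\alpha F=F+\Phi F/(\alpha+\Lambda)$ for the operator in (5). In the norm $\sup_n|F(n)|/(b+|n|)^m$, its Lipschitz constant is at most
$$(1+1/b)^m\,\Lambda/(\alpha+\Lambda).$$
For $\alpha>0$ and large $b$ it is a contraction. Its fixed point $V^\alpha$ satisfies $\Phi V^\alpha=0$. By Dynkin's formula, $V^\alpha$ is the optimal return for $T=\infty$, and the stationary policy
$$f_{\alpha,k}(n)=\rho_{k,n_k}\big([\Delta_kV^\alpha(n)]^+\big)$$
is optimal. Also $V_t(n)\to V^\alpha(n)$, since the discounted reward earned after time $t$ tends to zero uniformly over policies.

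**THEOREM 8.** Let $D$ have no conflict, let Assumptions 1–3 hold, and let $\alpha>0$.

(a) For each $n$, $\pi^*(n,t)\le f_\alpha(n)$ for all $t$, with equality for all sufficiently large $t$.

(b) If $0<\alpha'<\alpha$, then $f_\alpha\le f_{\alpha'}$.

**Proof:** By Theorem 4, $[\Delta_kV_t(n)]^+$ increases to $[\Delta_kV^\alpha(n)]^+$. Since $\rho_{k,n_k}$ is nondecreasing, is left-continuous, and takes finitely many values, (a) follows.

For (b), note that $(\alpha+\Lambda)U_\alpha$ does not depend on $\alpha$. Hence
$$U_{\alpha'}V^\alpha=\frac{\alpha+\Lambda}{\alpha'+\Lambda}\,V^\alpha\succeq V^\alpha.$$
The function $V^\alpha$ is supermodular, being the limit of $U_\alpha^i0$. Theorem 2 therefore applies to $U_{\alpha'}$ with $F_0=V^\alpha$. Its iterates converge to $V^{\alpha'}$, so $V^\alpha\preceq V^{\alpha'}$. Now use (6). Q.E.D.

**REMARK.** For the single queue of [7, Example 2], the optimal rate is monotone in $\alpha$ for finite horizons as well. This fails in networks without conflict, so Theorems 4 and 8 are not instances of a general rule that patience increases effort.

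Take two stations with one job each, with nonzero pairs $(\mu,0)$ and $(1,B/2)$, respectively. Let
$$r(n)=Bn_2-n_1+(1+9\mu/8)\,n_1n_2.$$
This has the form (1) for a single buffer with content $n_1-n_2$. Put $u=\Delta_1V(0,0)$, $v=\Delta_1V(0,1)$ and $w=\Delta_2V(1,0)$. Supermodularity gives $v\geq u$, and (3) becomes
$$\dot v=9\mu/8-\mu v^+-\alpha v,\qquad \dot w=B+1+9\mu/8-\alpha w-(w-B/2)^+,$$
$$\dot u=-1-\alpha u-\mu u^++\min\{(w-B/2)^+,\,v-u\}.$$

As $B\to\infty$, the limit of $w/B$ crosses $1/2$ exactly once. The crossing time is $\tau=1/2$ if $\alpha=0$ and $\tau=\log2$ if $\alpha=1$. The last term in $\dot u$ becomes $1\{t>\tau\}(v-u)$, and $u(\tau)=-1/2$ in both cases.

As $\mu\to\infty$, $v\to9/8$ uniformly on $t\ge\tau$. From $\tau$ until $u$ reaches zero, the limiting equation is thus $\dot u=1/8-(1+\alpha)u$. So $u$ turns positive at $\frac12+\log5>2$ when $\alpha=0$, and at $\log6<2$ when $\alpha=1$. Take $\mu$ large and then $B$ large. With two time units left, station 1 works in state $0$ when $\alpha=1$ and idles when $\alpha=0$.

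For $\alpha=0$, define $f^*(n)=\lim_{t\to\infty}\pi^*(n,t)$.

**THEOREM 9.** Let $D$ have no conflict, let Assumptions 1–3 hold, and let $\alpha=0$. Suppose there is a finite function $B$ such that
$$0\le V_t(0)-V_t(n)\le B(n)\quad\text{for all }t\text{ and }n.\tag{9}$$
Then $f^*$ maximizes the long-run average expected reward from every state.

**Proof:** Let $r^*$ and $Q^*$ be the net reward rate and the generator under $f^*$. Put $W_t=V_t(0)-V_t$ and $g=\limsup_{T\to\infty}V_T(0)/T$. By (9) and diagonalization, there is a sequence of horizons along which $V_T(0)/T\to g$ and $T^{-1}\int_0^TW_t\,dt$ converges pointwise to a finite function $W\ge0$.

For each $n$, Theorem 4 gives $\pi^*(n,t)=f^*(n)$ for all large $t$. For such $t$,
$$\dot V_t(n)=r^*(n)-Q^*W_t(n).$$
Averaging over $[0,T]$ and passing to the limit shows that $g$ is finite and $g=r^*-Q^*W$.

Apply Dynkin's formula to $W$, stopped at the earlier of $T$ and the $J$th completion, and use $W\geq0$. Let $J\to\infty$, using Assumption 3 for dominated convergence. We find that $f^*$ earns at least $gT-W(n)$ from state $n$ by time $T$. No policy earns more than $V_T(n)$, and $\limsup V_T(n)/T=g$ by (9). Q.E.D.

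## V. APPLICATIONS

Jobs are identical in the following examples, holding costs have polynomial growth, and the terminal reward is zero.

**EXAMPLE 1. Queues in Series (Rosberg-Varaiya-Walrand, Weber-Stidham)**

Poisson arrivals enter an unbounded first buffer and pass through any number of controlled stations in order, as in [12, 16]. Later buffers may be finite, and the holding costs are arbitrary convex functions. Each buffer has one supplier and one consumer, so there is no conflict.

For on-off stations, Theorem 4 yields critical times $t_k(x)\in[0,\infty]$. It is optimal to run station $k$ at contents $x$ if and only if more than $t_k(x)$ time remains. The working regions therefore expand with the horizon. For $\alpha>0$ they increase to those of $f_\alpha$, which in turn expand as $\alpha$ decreases.

Suppose further that all buffers are unbounded, the holding costs are nonnegative and nondecreasing, and each station's top rate exceeds the positive arrival rate. Take $x^0=0$ and $\alpha=0$. Then (9) holds, for the following reasons.

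- An empty system can imitate any policy for a nonempty one. It treats the missing customers as phantoms and idles while they are being served. This gives the lower bound.
- Running at top rates gives a stable Jackson network with finite mean cost rate, so the system empties at some finite expected cost $B(n)$. Since $V_t(0)$ is nonincreasing in $t$, this gives the upper bound.

By Theorem 9, the undiscounted finite horizon policies increase to an average optimal policy. In each state they reach it at a finite horizon.

**EXAMPLE 2. Cycles, Assembly and Production to Stock (Weber-Stidham, Veatch-Wein)**

The absence of conflict restricts the rows of $D$ but not its columns. A station may therefore draw batches from several buffers and deliver batches to several others. This covers closed cycles, assembly trees, fork-join systems, and loops of authorization cards. Poisson demand that is backordered when stock runs out is an exogenous station draining a buffer that is unbounded below.

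Theorems 4 and 8 apply to all these systems and to their combinations, provided each buffer has at most one supplier and at most one consumer. Lost arrivals, shared servers and lump rewards for completions lie outside our assumptions.

**EXAMPLE 3. A Capacitated Serial Inventory System (Clark-Scarf, Federgruen-Zipkin)**

Theorem 2 also applies directly to periodic review. Consider a serial system of the type in [1], with capacities as in [3]. Let $n_k$ be the cumulative shipments into stage $k=1,\dots,K$, and let the exogenous coordinate $n_0$ be cumulative demand. Stage $k<K$ holds $x_k^0+n_k-n_{k+1}\ge0$. The last stage holds $x_K^0+n_K-n_0$, which may be negative. Demands are bounded, nonnegative, integer valued, independent and identically distributed. Convex holding and backorder costs at each stage make $\hat r$ supermodular.

In each period the manager moves from $n$ to a point $y\sqsupseteq n$, subject to
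$$0\le y_k-n_k\le C_k,\qquad y_{k+1}\le x_k^0+n_k\quad(k<K).$$
The cost is $\sum g_k(y_k-n_k)$, where each $g_k$ is convex and nondecreasing with $g_k(0)=0$. Properties (M1) and (M2) are immediate. Each constraint bounds a difference of two variables, and each cost term is convex in such a difference, so (M3) holds as well.

By Theorem 2, in every state the least optimal shipment into each stage is nondecreasing in the number of periods remaining. This holds for any number of stages and any finite capacities, and it requires no explicit description of the optimal policy.
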